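# The Price of Plausibility in Exploration via Randomized Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Osband, Van Roy and Wen proposed to explore by acting greedily on a randomly drawn plausible value function. They conjectured that their Gaussian implementation has regret of order $\sqrt L$ in $L$ episodes whenever the optimal action-value function is linear in $K$ features. We determine how well the underlying principle can do, for rewards in $[0,1]$, fixed $K\ge3$ and fixed horizon $H\ge2$. Sampling from the exact posterior has worst-case Bayesian regret $\tilde\Theta(L^{K/(K+2)})$. When one weight vector serves all periods, the lower bound extends to every algorithm that acts greedily on one nonnegative linear value function per episode, however that function is chosen. If negative values of relative size $\eta$ are permitted, the minimax regret of these algorithms is $\tilde\Theta(\min\{L^{K/(K+2)},\eta^{-(K-2)/4}\sqrt L\})$. To attain square-root regret, such an algorithm must act on value functions that it knows to be impossible.

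## 1 Introduction

Reinforcement learning in large state spaces requires exploration that works together with generalization. Osband, Van Roy and Wen (2016) advanced a general principle for this: in each episode, draw a statistically plausible value function and follow its greedy policy. Their algorithm, randomized least-squares value iteration (RLSVI), draws from a Gaussian approximation to the posterior. Their Conjecture 1 states that its regret is the square root of elapsed time, multiplied by a polynomial that does not involve the numbers of states and actions. Its only structural assumption is that $Q^*$ lies in the span of the features.

The natural way to improve RLSVI is to improve the approximation, ending with exact posterior sampling (PSRL). We show that this route cannot give the conjectured rate, and we find the rate it does give. With rewards in $[0,1]$, $K\ge3$ features and horizon $H\ge2$, our results are as follows.

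- **A lower bound for the principle.** Suppose that in each episode an algorithm picks one weight vector whose value function is nonnegative, and acts greedily. Its worst-case regret is at least $L^{K/(K+2)}/5000$, which is linear for $L\le2^K$. The example has two periods and known deterministic transitions, and is easy for other algorithms.
- **A matching upper bound.** For fixed $K$ and $H$, PSRL has Bayesian regret $\tilde O(L^{K/(K+2)})$ under every prior for which $Q^*$ is linear. This also holds with separate weights in each period.
- **The full tradeoff.** Subtracting a small multiple of a local posterior mean from the sample restores the square-root rate. We determine, up to logarithms, how regret depends on the amount by which the sampled function may go negative.

The lower bound does not apply to RLSVI itself, whose Gaussian samples can be negative. It applies to the ideal that RLSVI approximates. We make no claim of computational efficiency for the upper bounds.

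Square-root regret is known for versions of RLSVI in tabular and low-rank MDPs (Russo, 2019; Zanette et al., 2020). It is also known for PSRL in several model classes (Osband et al., 2013; Osband & Van Roy, 2014), including linear mixture MDPs under arbitrary priors (Goo & Hong, 2026). For linear $Q^*$ alone, the closest results are the $2^{\Omega(\min\{K,H\})}$ sample lower bounds of Weisz et al. (2021) and Wang et al. (2021). These already exclude, for every algorithm, a bound polynomial in both $K$ and $H$. They do not obstruct square-root regret when $K$ or $H$ is constant. Our example borrows their device of giving each hypothesis its own action.

Thompson sampling is known to miss informative actions (Russo & Van Roy, 2018), to fail in high-dimensional convex bandits (Bakhtiari et al., 2025), and to need inflation for frequentist guarantees in linear bandits (Hamidi & Bayati, 2020). To our knowledge, neither its regret exponent under linear $Q^*$ nor the cost of restricting to plausible value functions has been determined in earlier published work.

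## 2 Episodic learning with linear value functions

An MDP $\mathcal M$ has finite state and action sets, periods $h=0,\dots,H-1$, rewards $r_h\in[0,1]$ and a known initial distribution $\pi$. Action sets may depend on the state, since they can be padded with duplicates. $\mathrm{Regret}(L,\mathcal M)$ is the expected shortfall from the optimal return, summed over $L$ episodes. Throughout, $K,H,L\ge2$.

The agent knows matrices $\Phi_0,\dots,\Phi_{H-1}$ with $K$ columns and one row per state-action pair. Let $\mathcal F_h$ be the column span of $\Phi_h$, and put
$$\mathcal F=\mathcal F_0\times\dots\times\mathcal F_{H-1},\qquad \mathcal F_{\rm tied}=\{(\Phi_0\theta,\dots,\Phi_{H-1}\theta):\theta\in\mathbb R^K\}.$$
Following Osband et al. (2016), we call $\mathcal M$ *coherent* if $Q^*\in\mathcal F$. Their conjecture is stated for $\mathcal F$, and their stationary version of RLSVI uses tied weights.

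For $f\in\mathcal F$, write
$$\|f\|=\max_{h,s,a}|f_h(s,a)|,\qquad f_h(s)=\max_af_h(s,a),\qquad V(f)=\mathbb E_{s\sim\pi}f_0(s),$$
and set $f_H=0$. Greedy policies break ties in favor of the first listed action.

**Definition 1.** For $\eta\in[0,1]$, a function $f$ is *$\eta$-plausible* if $f\ge-\eta\|f\|$ everywhere. An *$\eta$-plausible algorithm* starts each episode by choosing an $\eta$-plausible $\tilde f\in\mathcal F_{\rm tied}$, using its history and any randomization. It follows the greedy policy of $\tilde f$ for that episode.

The tolerance is relative because positive scaling does not change a greedy policy. At $\eta=1$ it imposes no restriction on $\tilde f$. At $\eta=0$ it asks only for nonnegativity, which every possible $Q^*$ satisfies. Thus, for tied weights, the $0$-plausible algorithms include posterior sampling under any prior, any reweighting of the posterior, the posterior mean, and optimism over any set of possible value functions.

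We write $C$ for a quantity bounded by $(KH)^{O(K)}$, which may change from line to line. The notations $\tilde O$ and $\tilde\Theta$ treat $K$ and $H$ as constants and hide powers of $\log L$.

## 3 The problem with plausible value functions

A sampled value function decides both which state is visited and which action is taken there. In the following example, these two decisions combine so that the most informative actions are never taken.

Fix $K\ge3$, $0<\rho\le1/32$ and $0<\epsilon\le\rho/200$, and put $\zeta=\sqrt{2\rho}\le1/4$. Let $U$ be a maximal subset of the unit sphere in $\mathbb R^{K-1}$ such that $U=-U$ and distinct points are at distance at least $\zeta$. Then $\langle a,b\rangle\le1-\rho$ for distinct $a,b\in U$.

By maximality, $U$ is a $\zeta$-net of the sphere. Dropping one coordinate gives a $\zeta$-net of the unit ball in $\mathbb R^{K-2}$. Comparing volumes,
$$m:=|U|\ge(2\rho)^{-(K-2)/2}\ge4.\tag{1}$$

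**Example 1.** For each $u\in U$ we define an MDP $\mathcal M_u$ with weights $\theta=(1,u)$. In the initial state the agent chooses $a\in U$ and moves to state $s_a$. It receives a Bernoulli reward with mean $\frac12+3\epsilon\mathbf 1\{a=u\}$. In $s_a$ it takes a second action and receives a Bernoulli reward whose mean is that action's feature vector times $\theta$. The features do not depend on $u$:

| State | Action | Feature vector |
|---|---|---|
| initial | $a\in U$ | $(1+2\epsilon,\ \epsilon a)$ |
| $s_a$ | stop | $(\frac12,\ 0)$ |
| $s_a$ | guess $b$, for $b\in U\setminus\{a\}$ | $(\frac14+2\epsilon,\ \epsilon a+\frac14b)$ |
| $s_a$ | waste $b$, for $b\in U\setminus\{a\}$ | $\frac1{16}(2-\rho,\ -a-b)$ |

If $H>2$, the remaining periods have zero rewards and zero features.

Guesses have means in $[\epsilon,\frac12+3\epsilon]$. Waste actions have means in $[0,\frac14]$, because $u$ cannot equal both $a$ and $b$. So the rewards are well defined.

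If $a\ne u$, the best action in $s_a$ is to guess $u$, which is worth $\frac12+2\epsilon+\epsilon\langle a,u\rangle$. If $a=u$, each guess is worth at most $\frac12+3\epsilon-\rho/4$, so the best action is to stop. In both cases
$$Q_0^*(a)=1+2\epsilon+\epsilon\langle a,u\rangle .$$
Hence $Q^*\in\mathcal F_{\rm tied}$, and the optimal return is $1+3\epsilon$.

**Lemma 1.** *If $\eta\le\rho/200$, the greedy policy of every $\eta$-plausible $\tilde f\in\mathcal F_{\rm tied}$ stops in the second period.*

*Proof.* Let $(c,w)$ be the weights of $\tilde f$, and let $B=\|\tilde f\|$. If $B=0$, the tie rule selects stop, so assume $B>0$.

The first action $a$ maximizes $\langle a,w\rangle$. Call the maximum $M$. By symmetry, $|\langle b,w\rangle|\le M$ for all $b\in U$, so $B\le2|c|+M$. Plausibility at stop and at guess $-a$ gives
$$c\ge-2\eta B,\qquad (\tfrac14+2\epsilon)c-(\tfrac14-\epsilon)M\ge-\eta B .$$
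Thus $|c|\le c_++2\eta B$ and $M\le2c_++5\eta B$. It follows that $B\le4c_++9\eta B$, and so $B\le5c_+$. In particular $c>0$. After rescaling we have $c=1$, $B\le5$ and $M\le3$.

For $b\neq a$, plausibility at waste $b$ gives
$$2\langle b,w\rangle\le\langle a+b,w\rangle\le2-\rho+80\eta .$$
The value that $\tilde f$ assigns to guess $b$ is therefore at most $\frac12+5\epsilon+10\eta-\rho/8<\frac12$. The value of a waste action is at most $(2-\rho+2M)/16<\frac12$. Stop has value $\frac12$. ∎

Every guess is optimal in its state under some hypothesis. That hypothesis, however, always sends the agent to a different state.

**Theorem 1.** *Let $K\ge3$ and $0\le\eta\le1/6400$. For every $L$ there are $\rho$ and $\epsilon$ such that every $\eta$-plausible algorithm satisfies*
$$\frac1m\sum_{u\in U}\mathrm{Regret}(L,\mathcal M_u)\ \ge\ \frac1{5000}\min\Big\{L^{K/(K+2)},\ (400\eta)^{-(K-2)/4}\sqrt L\Big\}.$$
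*At $\eta=0$ the second term is read as infinity.*

*Proof.* Take
$$\rho=\max\Big\{200\eta,\ \tfrac1{32}L^{-2/(K+2)}\Big\},\qquad \epsilon=\min\Big\{\frac\rho{200},\ \sqrt{\frac m{288L}}\Big\}.$$
By Lemma 1, the second reward is always a fair coin. Let $N_u$ count the episodes with first action $u$. The regret in $\mathcal M_u$ is $3\epsilon(L-\mathbb E_uN_u)$.

We now use the standard change of measure for bandits. Let $\mathbb P_0$ be the law of the interaction when the first reward is also always a fair coin. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)=-\tfrac12\log(1-36\epsilon^2)\,\mathbb E_0N_u\le36\epsilon^2\,\mathbb E_0N_u .$$
By Pinsker's inequality, Jensen's inequality and $\sum_uN_u=L$,
$$\frac1m\sum_u\mathbb E_uN_u\le\frac Lm+L\sqrt{\frac{18\epsilon^2L}m}\le\frac L2 .$$
The average regret is thus at least
$$\tfrac32\epsilon L\ge\tfrac32\min\{L^{K/(K+2)}/6400,\ \sqrt{mL}/17\}.$$
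By (1), $\sqrt{mL}$ is at least the minimum in the statement. ∎

The numbers of states and actions depend on $L$, as is permitted when testing a bound that does not involve them. Features and weights have Euclidean norm at most $2$. The next result shows that the difficulty comes from the restriction on the algorithm.

**Proposition 1.** *On the same family, an unrestricted algorithm has regret $O(K^3L^{2/(K+2)}\log(KL))$, with an absolute constant.*

*Proof.* Since $U$ is a $\frac14$-net, $|x|\le\frac43\max_{b\in U}\langle b,x\rangle$ for every $x$. In particular $U$ spans $\mathbb R^{K-1}$. Choose $b_1,\dots,b_{K-1}\in U$ with the largest absolute determinant. By Cramer's rule, every $b\in U$ has coefficients in $[-1,1]$ in this basis.

Playing $-b_k$ and then guessing $b_k$ gives a second reward with mean $\frac14+2\epsilon+(\frac14-\epsilon)\langle b_k,u\rangle$. By Hoeffding's inequality, $O(K^3\zeta^{-2}\log(KL))$ episodes estimate all the $\langle b_k,u\rangle$ to within $\zeta/(3K)$, with probability at least $1-1/L$.

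The vector with these estimated inner products is within $4\zeta/9$ of $u$, so it identifies $u$. From then on, play $u$ and stop. Finally, $\zeta^{-2}\le16L^{2/(K+2)}$. ∎

For $L=2^K$, every $0$-plausible algorithm therefore has regret $\Omega(2^K)$ on a family where $O(K^4)$ is attainable.

## 4 Extrapolated value functions

Fix a prior on coherent MDPs. At the start of an episode, let $\nu$ be the posterior law of $Q^*$. PSRL draws $f\sim\nu$ and follows its greedy policy. Our modification first moves $f$ slightly away from a posterior mean. Rare hypotheses may lie far from the bulk of the posterior, so the mean we use depends on the sample.

For a set $F$ with $\nu(F)>0$, and with $g\sim\nu$, define
$$c_F=\mathbb E[g\mid g\in F],\qquad Z_F=\big\{\mathbb E[w(g)g\mid g\in F]:\ |w|\le1\big\},$$
where $w$ ranges over measurable real functions. The set $Z_F$ is compact, convex and symmetric. Its support function at a linear functional $\ell$ is $\mathbb E[|\ell(g)|\mid g\in F]$. Put
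$$q=\lceil\log_2(HL)\rceil,\qquad \delta=\frac1{20KH},\qquad \gamma=\frac{\eta\delta}{16q}.$$

**Algorithm 1: Extrapolated posterior sampling, one episode.**

1. Form the shells $\{f:2^k/L<\|f\|\le2^{k+1}/L\}$ for $k=0,\dots,q-1$.
2. For each shell, start with $F$ equal to the shell. Repeat the following $q$ times, or until $\nu(F)=0$: record the pair $(G,F)$ with $G=F\cap(2KH\,Z_F)$, and replace $F$ by $F\setminus G$.
3. List the recorded pairs as $(G_j,F_j)$, $j=1,\dots,n$. Let $G_0$ contain all remaining functions.
4. Draw $f\sim\nu$. If $f\in G_j$ with $j\ge1$, set $\tilde f=f-\gamma c_{F_j}$. Otherwise set $\tilde f=f$.
5. Follow the greedy policy of $\tilde f$.

The function $\tilde f$ is $\eta$-plausible. Indeed, for $f\in G_j$ we have $f\ge0$ and $\|c_{F_j}\|\le2\|f\|$, so
$$\tilde f\ge-2\gamma\|f\|\ge-4\gamma\|\tilde f\|.$$
If the prior has tied weights, then $\tilde f\in\mathcal F_{\rm tied}$.

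## 5 Matching regret bounds

In the next two theorems, the expectation includes the draw of $\mathcal M$ from the prior. Transitions may be stochastic and unknown, and weights need not be tied.

**Theorem 2.** *For every prior on coherent MDPs, PSRL satisfies*
$$\mathbb E\,\mathrm{Regret}(L,\mathcal M)\le C\,L^{K/(K+2)}\log^2L .$$

**Theorem 3.** *For every prior on coherent MDPs and every $\eta\in[1/L,1]$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(L,\mathcal M)\le C\,\eta^{-(K-2)/4}\sqrt L\,(\log L)^{K/4+3}.$$

Under the uniform prior on Example 1, PSRL is a $0$-plausible algorithm. Theorems 1 and 2 therefore give its worst-case Bayesian regret as $\tilde\Theta(L^{K/(K+2)})$ for $K\ge3$, with tied or separate weights. With two features PSRL has square-root regret up to logarithms. With three, the exponent is already $3/5$.

The bounds also determine a frequentist quantity. Define
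$$\mathcal R_\eta(L)=\sup\ \inf_{\eta\text{-plausible algorithms}}\ \sup_{\mathcal M:\,Q^*\in\mathcal F_{\rm tied}}\mathrm{Regret}(L,\mathcal M),$$
where the outer supremum is over state sets, action sets, initial distributions and features.

**Corollary 1.** *For fixed $K\ge3$ and $H\ge2$, uniformly in $\eta\in[0,1]$,*
$$\mathcal R_\eta(L)=\tilde\Theta\Big(\min\big\{L^{K/(K+2)},\ \eta^{-(K-2)/4}\sqrt L\big\}\Big).$$

### 5.1 Preliminaries

We will repeatedly use the volumetric covering bound: a subset of a ball of radius $\tau$ in a $d$-dimensional normed space splits into at most $(1+4\tau/t)^d$ parts of diameter at most $t$.

Fix the history before an episode. For a policy $\mu$, let $\bar{\mathbb E}_\mu$ denote expectation when an MDP is drawn from the posterior and $\mu$ is run in it. For a fixed $g\in\mathcal F$, define
$$\begin{aligned}
J(\mu)&=\bar{\mathbb E}_\mu\textstyle\sum_hr_h,\\
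A_h^\mu(g)&=\bar{\mathbb E}_\mu[g_h(s_h)-g_h(s_h,a_h)],&&0\le h\le H,\\
p_h^\mu(g)&=\bar{\mathbb E}_\mu[g_{h-1}(s_{h-1},a_{h-1})-r_{h-1}-g_h(s_h,a_h)],&&1\le h\le H,\\
e_h^\mu(g)&=p_h^\mu(g)-A_h^\mu(g),&&1\le h\le H.
\end{aligned}$$
Here $A_H^\mu=0$. Put $A^\mu=\sum_hA_h^\mu$ and $e^\mu=\sum_h|e_h^\mu|$.

The action gap $A_h^\mu(g)$ depends only on $g_h$. It is nonnegative, subadditive, positively homogeneous and at most $2\|g\|$. It vanishes if $\mu$ is greedy for $g$. The function $p_h^\mu$ is affine in $(g_{h-1},g_h)$, and $e_h^\mu$ is the average Bellman residual. Telescoping, as in Jiang et al. (2017), gives
$$V(g)-J(\mu)=A_0^\mu(g)+\sum_{h=1}^Hp_h^\mu(g)=A^\mu(g)+\sum_{h=1}^He_h^\mu(g).\tag{2}$$

The main step is the following geometric lemma, proved in Appendix A. It limits the number of hypotheses whose policies all earn less than promised, while none of these policies exposes an error in any of the other hypotheses.

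**Lemma 2.** *Let $S\subset\mathcal F$ be compact, convex and symmetric, and let $D\ge1$ and $\epsilon>0$. Suppose that finitely many pairs $(f^i,\mu^i)$, with $f^i\in DS$, satisfy*

1. *$\epsilon\le V(f^i)-J(\mu^i)\le2\epsilon$;*
2. *$e^{\mu^i}(f^j)\le\delta\epsilon$ for all $j\ne i$;*
3. *$A^{\mu^i}(f^i+\xi)\le\delta\epsilon$ for all $\xi\in S$.*

*Then the number of pairs is at most a positive integer $N=N(K,H,D)\le CD^{(K-2)/2}\log(2D)$.*

### 5.2 Regret in one episode

Both algorithms draw $f\sim\nu$ and then follow a policy $\mu^f$. Set
$$R(f)=V(f)-J(\mu^f),\qquad \sigma(f)^2=\mathbb E_{g\sim\nu}\,e^{\mu^f}(g)^2,\qquad \bar\sigma^2=\mathbb E_{f\sim\nu}\,\sigma(f)^2 .$$
Since $f$ and $Q^*$ have the same conditional law, the conditional regret of the episode is $\Delta=\mathbb ER(f)$. Also $R(f)\le V(f)\le H$.

**Lemma 3.** *Let $G_0,\dots,G_n$ partition the support of $\nu$. For $j\ge1$, suppose $G_j\subset DS_j$, where $D\ge1$ and $S_j$ is compact, convex and symmetric. Define*
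$$\psi(f)=\sup_{\xi\in S_j}A^{\mu^f}(f+\xi)\quad\text{for }f\in G_j,\ j\ge1,$$
*and $\psi=0$ on $G_0$. Then*
$$\Delta\le\mathbb E[R\mathbf 1_{G_0}]+\frac2L+\frac2\delta\,\mathbb E\psi+Cq\sqrt{nN}\,\bar\sigma .$$

*Proof.* We may assume $n\ge1$. Let $\Gamma$ be the set of $f\notin G_0$ with $R(f)>1/L$ and $R(f)\ge2\psi(f)/\delta$. Outside $G_0\cup\Gamma$ we have $R\le1/L+2\psi/\delta$. Put $Y=R/\sigma\in(0,\infty]$ on $\Gamma$, and $Y=0$ elsewhere. We bound the tail of $Y$ by a deletion argument, in the spirit of the star-number bounds of Foster et al. (2021).

Fix $t>0$. Split $\{Y\ge t\}$ into at most $nq$ cells, each lying in one $G_j$ and satisfying $\epsilon\le R\le2\epsilon$ for some $\epsilon$. Consider a cell of mass $\beta>0$. For $f$ in this cell, $\sigma(f)\le2\epsilon/t$, so
$$\nu\{g:e^{\mu^f}(g)>\delta\epsilon\}\le\frac4{\delta^2t^2}.$$

Draw $2N$ independent samples from $\nu$ conditioned on the cell. The expected number of ordered pairs that violate condition 2 of Lemma 2 is at most $16N^2/(\delta^2t^2\beta)$. Deleting one index from each violating pair leaves a family satisfying all three conditions. So there are always at least $N$ violating pairs, and $\beta\le16N/(\delta^2t^2)$. Summing over cells,
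$$\nu(Y\ge t)\le W/t^2,\qquad W=16nqN/\delta^2 .$$

Let $t_0=\sqrt{WHL}$. The event $Y>t_0$ contributes at most $1/L$ to $\Delta$. Moreover,
$$\mathbb E[Y^2\mathbf 1\{Y\le t_0\}]\le\int_0^{t_0}2t\min\{1,W/t^2\}\,dt=W(1+\log(HL)).$$
On the rest of $\Gamma$ we have $R=Y\sigma$, and Cauchy–Schwarz completes the proof. ∎

The residuals are controlled by the information argument of Russo and Van Roy (2016). Write $\bar\sigma_l$ for the value of $\bar\sigma$ in episode $l$.

**Lemma 4.** *For either algorithm, $\mathbb E\sum_l\bar\sigma_l\le C\sqrt{qL}$.*

*Proof.* Split the $[0,H]$-valued functions in $\mathcal F$ into at most $(1+4HL)^{KH}$ parts of diameter at most $1/L$. Choose a representative in each part, and write $\hat g$ for the representative of $g$. For a trajectory $X$, let
$$b_h(X,g)=g_{h-1}(s_{h-1},a_{h-1})-r_{h-1}-g_h(s_h).$$
Then $e_h^\mu(g)=\bar{\mathbb E}_\mu b_h(X,g)$. This variable ranges over an interval of length at most $3H$. Replacing $g$ by $\hat g$ changes it by at most $2/L$.

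Fix the history and $\mu$. The Bellman equation gives $\mathbb E[b_h(X,Q^*)\mid\mathcal M]=0$. Hence the mean of $b_h(X,\hat g)$, conditional on $\hat Q^*=\hat g$, is at most $2/L$ in absolute value. Let $k(\hat g)$ be the Kullback–Leibler divergence of this conditional law of $X$ from its unconditional law. By Pinsker's inequality, for $\nu$-almost every $g$,
$$|e_h^\mu(g)|\le4/L+3H\sqrt{k(\hat g)/2}.$$

The chosen policy is independent of $\mathcal M$ given the history. Averaging therefore gives
$$\mathbb E\bar\sigma_l^2\le32H^2/L^2+9H^4I_l,$$
where $I_l$ is the mutual information between $\hat Q^*$ and the policy and trajectory of episode $l$, conditional on earlier episodes. By the chain rule, $\sum_lI_l\le KH\log(1+4HL)$. Now apply Cauchy–Schwarz. ∎

### 5.3 Proofs of the regret bounds

**Proof of Theorem 2.** Apply Lemma 3 with $n=1$, $G_0=\emptyset$ and $S_1=\{\xi\in\mathcal F:\|\xi\|\le H/D\}$. Since $\mu^f$ is greedy for $f$, subadditivity gives $\psi(f)\le2H^2/D$. By Lemma 4, the total regret is at most
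$$2+CL/D+Cq^{3/2}D^{(K-2)/4}\sqrt{L\log(2D)} .$$
Choose $D=L^{2/(K+2)}$. ∎

**Proof of Theorem 3.** We first show that each removal in Algorithm 1 takes at least half the mass of $F$. Work in the span of the support of $\nu(\cdot\mid F)$, which has dimension $d\le KH$. There $Z_F$ is the unit ball of a norm.

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. It gives $z_1,\dots,z_d\in Z_F$ and functionals $\ell_i$ with
$$g=\sum_i\ell_i(g)z_i,\qquad \mathbb E[|\ell_i(g)|\mid g\in F]=1.$$
By Markov's inequality, $\sum_i|\ell_i(g)|\le2KH$ with conditional probability at least $\frac12$. Every such $g$ lies in $2KH\,Z_F$.

Consequently $G_0$ consists of functions of norm at most $1/L$, together with a set of mass at most $2^{-q}\le1/(HL)$. Hence $\mathbb E[R\mathbf 1_{G_0}]\le2/L$. Also $n\le q^2$, and each function belongs to at most $q$ of the sets $F_j$.

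Apply Lemma 3 with $S_j=\gamma Z_{F_j}$ and $D=2KH/\gamma$. For $f\in G_j$ and $\xi\in S_j$, there is a function $w$ with $|w|\le1$ and
$$f+\xi=\tilde f+\gamma\,\mathbb E[(1+w(g))g\mid g\in F_j].$$
Since $A^{\mu^f}(\tilde f)=0$, subadditivity, homogeneity and Jensen's inequality give
$$\mathbb E\psi\le2\gamma\int A^{\mu^f}(g)\,d\omega(f,g),\qquad \omega=\sum_{j=1}^n\nu|_{G_j}\otimes\nu(\cdot\mid F_j).$$
Here $\nu|_{G_j}$ is the unnormalized restriction. The first marginal of $\omega$ is at most $\nu$, and the second is at most $q\nu$.

Let $\bar V=\mathbb E_{g\sim\nu}V(g)$. This is the expected optimal return, so $\bar V\ge J(\mu)$ for every $\mu$. By (2),
$$A^{\mu^f}(g)\le(\bar V-J(\mu^f))+(V(g)-\bar V)_++e^{\mu^f}(g).$$
We integrate the three terms against $\omega$.

- The first contributes at most $\Delta$.
- By (2), $(\bar V-V(g))_+\le\bar V-J(\mu^f)+e^{\mu^f}(g)$ for all $f$ and $g$. Averaging over independent $f,g\sim\nu$ gives $\mathbb E(V-\bar V)_+=\mathbb E(\bar V-V)_+\le\Delta+\bar\sigma$. So the second term contributes at most $q(\Delta+\bar\sigma)$.
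- The density of $\omega$ with respect to $\nu\otimes\nu$ has squared $L^2$ norm $\sum_j\nu(G_j)/\nu(F_j)\le q^2$. So the third term contributes at most $q\bar\sigma$.

It follows that $\mathbb E\psi\le4\gamma q(\Delta+\bar\sigma)\le\frac\delta4(\Delta+\bar\sigma)$. Substituting in Lemma 3 and rearranging,
$$\Delta\le8/L+Cq^2\sqrt N\,\bar\sigma .$$
Here $D\le Cq/\eta$, and $\log(2D)\le Cq$ because $\eta\ge1/L$. More precisely, $D=640K^2H^2q/\eta$, so $N\le Cq\,(q/\eta)^{(K-2)/2}$. Lemma 4 completes the proof. ∎

**Proof of Corollary 1.** Theorem 1 gives the lower bound for $\eta\le1/6400$. For larger $\eta$, the claim is the standard $\Omega(\sqrt L)$ lower bound for a two-armed bandit, which embeds with indicator features.

For the upper bound we pass from Bayesian to minimax regret, as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Fix the state and action sets, the initial distribution and the features. The agent can randomly round each observed reward to $\{0,1\}$ without changing its mean. This preserves $Q^*$ and the regret.

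There are then finitely many histories and policies, and hence finitely many deterministic $\eta$-plausible strategies. The minimax theorem applies to bounded games in which one player has finitely many pure strategies. It shows that the minimax regret equals the supremum, over finitely supported priors, of the best Bayesian regret.

For priors with tied weights, both PSRL and Algorithm 1 are $\eta$-plausible, so Theorems 2 and 3 bound this supremum. When $\eta<1/L$, the first term in the minimum is the smaller one and Theorem 2 suffices. ∎

## 6 Closing remarks

When the only structure is a linear optimal value function, exact posterior sampling has worst-case regret exponent $K/(K+2)$. With tied weights, no other rule for choosing one nonnegative value function per episode improves this exponent. A small move outside the set of possible value functions reduces it to $1/2$.

This suggests that the unbounded support of RLSVI's Gaussian samples may be useful in itself, although our results give no guarantee for RLSVI. Example 1 can also be escaped by choosing unrelated weights in its two periods, which is why Theorem 1 requires tied weights. We leave open whether a computationally simple sampler attains the tradeoff of Corollary 1.

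## Appendix A: Counting hypotheses in convex position

We prove Lemma 2. Write $A_h^i$ and $p_h^i$ for the quantities associated with $\mu^i$, and put $\alpha=1/(10K)$, so that $\delta=\alpha/(2H)$. The exponent $(K-2)/2$ arises because homogeneity removes one dimension and convex position removes another.

### A.1 Reduction to one period

For $j\ne i$, identity (2) and conditions 1 and 2 give
$$V(f^j)\ge J(\mu^i)-\delta\epsilon\ge V(f^i)-3\epsilon .$$
By symmetry, $|V(f^i)-V(f^j)|\le3\epsilon$. Using (2) again, $A^i(f^j)\le6\epsilon$. Hence $|p_h^i(f^j)|\le7\epsilon$ for every $h$ and all $j\ne i$.

For $j=i$, identity (2) and conditions 1 and 3 give $\sum_hp_h^i(f^i)\ge\epsilon/2$. So each $i$ has a period $h$ with
$$\kappa_i:=p_h^i(f^i)\ge\epsilon/(2H).$$
At the cost of a factor $H$ in the count, assume that this period is the same for all $i$.

For each $j$, form the vector $(p_h^i(f^j)/\kappa_i)_i$. These vectors have supremum norm at most $14H$. They lie in a subspace of dimension at most $2K+1$, because they are an affine function of $(f^j_{h-1},f^j_h)$. Split the indices into at most $(1+56H/\alpha)^{2K+1}\le C$ classes, within each of which these vectors differ by at most $\alpha$. It suffices to count one class.

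For $i,j$ in the class, $|p_h^i(f^j)-\kappa_i|\le\alpha\kappa_i$. Also $\delta\epsilon\le\alpha\kappa_i$. Let $x_i=f_h^i$, and let $S_h$ be the projection of $S$ onto period $h$. Conditions 2 and 3 give
$$|A_h^i(x_j)-\kappa_i|\le2\alpha\kappa_i\quad(j\ne i),\qquad A_h^i(x_i+\xi)\le\alpha\kappa_i\quad(\xi\in S_h).\tag{3}$$
If $h=H$, then $A_h^i=0$ and the class has at most one member. So assume $h<H$.

### A.2 No point is nearly an average of the others

John's theorem states that a symmetric convex body in dimension $d$ lies between an ellipsoid and its dilation by $\sqrt d$. We can therefore give the span of $S_h$ a Euclidean norm in which $S_h$ contains the unit ball and $|x_i|\le\sqrt KD$.

**Claim.** *Suppose $x_j=\sum_{i\in I}\lambda_ix_i+\xi$, where $j\notin I$, $|I|\le K$, $\lambda_i\ge0$ and $\Lambda=\sum_i\lambda_i\in[1-\alpha,1+\alpha]$. Then $|\xi|>1/(2K)$.*

Let $\lambda_k$ be the largest coefficient, so $\lambda_k\ge\Lambda/K\ge1/(2K)$. If $|\xi|\le1/(2K)$, then $\xi/\lambda_k\in S_h$. Apply $A_h^k$ to
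$$x_j=\lambda_k(x_k+\xi/\lambda_k)+\sum_{i\in I\setminus\{k\}}\lambda_ix_i .$$
Subadditivity, homogeneity and (3) give
$$1-2\alpha\le\lambda_k\alpha+(\Lambda-\lambda_k)(1+2\alpha)\le2\alpha+(1+4\alpha)(1-1/K).$$
This implies $1/K\le8\alpha$, a contradiction. The claim follows.

In particular, the $x_i$ are more than $1/(2K)$ apart. So at most $(1+8K)^K$ of them lie in the unit ball.

### A.3 Counting the remaining points

Split the other points into shells $\tau<|x_i|\le2\tau$, where $\tau\ge1$ is a power of two less than $\sqrt KD$. Split each shell into at most $(1+24/\alpha)^K$ groups of diameter at most $\alpha\tau/3$. There are at most $C\log(2D)$ groups in total.

Consider a group with at least two members, and fix a member $x_*$. Define
$$\ell(x)=\frac{\langle x,x_*\rangle}{|x_*|^2},\qquad y_i=\frac{x_i}{\ell(x_i)} .$$
Then $|\ell(x_i)-1|\le\alpha/3$. The points $y_i$ lie in the affine hyperplane $\{\ell=1\}$, which has dimension at most $K-1$. They satisfy $|y_i-x_*|\le|y_i|\le3\tau$.

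Each $y_j$ is at distance more than $1/(4K)$ from the convex hull of the others. Otherwise, Carathéodory's theorem would give $y_j=\sum_{i\in I}\beta_iy_i+\xi$ with convex weights $\beta_i$, $j\notin I$, $|I|\le K$ and $|\xi|\le1/(4K)$. Multiplying by $\ell(x_j)$ would then contradict the claim, since every ratio $\ell(x_j)/\ell(x_i)$ lies in $[1-\alpha,1+\alpha]$.

Hence there are unit vectors $n_j$, parallel to the hyperplane, such that
$$\langle n_j,y_j-y_i\rangle\ge\frac1{4K}\qquad(i\ne j).$$

We finish with the projection onto a surrounding sphere used by Dudley (1974). Choose $t_j\ge\tau$ so that $z_j=y_j+t_jn_j$ satisfies $|z_j-x_*|=4\tau$. For $i\ne j$,
$$|z_i-z_j|^2\ge2\langle y_i-y_j,\ t_in_i-t_jn_j\rangle\ge\tau/K .$$

A sphere of radius $r$ in $\mathbb R^d$ contains at most $2d(4r/t)^{d-1}$ points with mutual distances at least $t$, when $t\le r$. This follows by packing balls of radius $t/2$ into a shell of thickness $t$. Take $d\le K-1$, $r=4\tau$ and $t=\sqrt{\tau/K}$. The group then has at most
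$$2K\big(16\sqrt{K\tau}\big)^{K-2}\le CD^{(K-2)/2}$$
members. Summing over groups, classes and periods proves Lemma 2. ∎
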